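# Characterizing Fixed-Precision Transformers of Arbitrary Width over Unbounded Vocabularies

Claude

*Autonomous unpublished manuscript*

## Abstract

Over a fixed alphabet, fixed-precision transformers without positional encodings recognize the languages of the temporal logic LTL[P]. In-context tasks such as recall and relational reasoning, however, are posed over vocabularies of any size. We study such tasks for causal softmax transformers with rounded attention weights and exactly accumulated sums. Depth, number of heads and precision are constant, while the width and weights may depend arbitrarily on the vocabulary size and context length. For tasks invariant under renaming of tokens, we prove three results. Without positional encodings, these transformers are exactly as expressive as LTL[P] with one more operator, "previously, at the same name", and as a class of partially ordered automata. With arbitrary positional encodings, they are exactly as expressive as a two-variable logic with bounded lookups and numerical predicates. Finally, with such encodings they can evaluate a Boolean union of conjunctive queries on facts listed in arbitrary order if and only if it is equivalent to a union of hierarchical queries. In particular, no width and no positional encoding lets them decide $\exists x\exists y\,(R(x)\land S(x,y)\land T(y))$.

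## 1 Introduction

Formal logic has produced exact descriptions of several transformer idealizations. Yang et al. (2024) identify masked hard-attention transformers with linear temporal logic. Li and Cotterell (2025) show that soft attention at fixed precision, with no positional encodings (NoPE), corresponds to its fragment LTL[P]. Later work treats local attention and other attention types (Li and Cotterell, 2026; Nowak et al., 2026).

These results fix the alphabet before choosing the model, and this hides the difficulty of using a context. Consider the question of whether token $v$ came right after the first occurrence of token $k$, where $k$ and $v$ are specified in the input. For a vocabulary of size $V$, an LTL[P] formula answers it by listing all $V^2$ cases. The resulting transformer dedicates attention heads to individual tokens. Language models have far fewer heads than tokens, so we want to know which tasks a *bounded* number of heads can solve at *every* vocabulary size.

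The width must then grow with $V$, if only to tell tokens apart. We place no bound on it. Each vocabulary size and context length may have its own transformer, with unrelated weights and arbitrarily large feedforward networks. Only the depth, the number of heads and the number format are fixed. We assume that attention weights are rounded and that sums are accumulated exactly (Assumption 1). A token consists of a symbol and a *name*, and tasks are invariant under permutations of the names. Our results are as follows.

| Setting | What is recognizable | Result |
|---|---|---|
| NoPE | Exactly $\mathrm{LTL}[\mathbf P,\mathbf P_\sim]$, or partially ordered data automata | Theorem 4 |
| Any positional encoding | Exactly the lookup logic $\mathrm{PFO}^2[\iota]$ | Theorem 5 |
| Any positional encoding, Boolean unions of conjunctive queries | Exactly those equivalent to unions of hierarchical queries | Theorem 6 |

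Theorem 4 says that an arbitrary family of NoPE transformers solving such a task collapses to one finite formula. Whatever is possible at some width is possible at width $O(\log V)$, and the recall task above is impossible at every width. Positional encodings make recall possible, and Theorem 5 describes everything else they add. Theorem 6 gives a decidable criterion for a basic family of reasoning tasks. The criterion is known from database theory, where the corresponding hardness results rest on complexity assumptions. Our lower bound needs none.

Theorems 4 and 5 use Ramsey's theorem, and hence very large vocabularies. The lower bound in Theorem 6 already holds when the number of names equals the context length.

## 2 Background

### 2.1 Data strings and languages

Let $\Sigma$ be a finite set of **symbols**. A **token** is a pair $(a,d)$ of a symbol and a **name** $d\in\mathbb N$. A **data string** is a sequence $w=(a_1,d_1)\cdots(a_{|w|},d_{|w|})$. A **data language** is a set of data strings closed under permutations of $\mathbb N$ (Bojańczyk et al., 2011). Symbols play the role of keywords, and names that of identifiers or entities. We write $[V]=\{1,\dots,V\}$.

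### 2.2 $\mathrm{LTL}[\mathbf P,\mathbf P_\sim]$

Formulas are built from atoms $\pi_a$, Boolean connectives and two operators:

- $w,n\models\pi_a$ if $a_n=a$.
- $w,n\models\mathbf P\psi$ if $w,m\models\psi$ for some $1\le m<n$.
- $w,n\models\mathbf P_\sim\psi$ if $w,m\models\psi$ for some $1\le m<n$ with $d_m=d_n$.

A string satisfies a formula if the formula holds at position $|w|+1$, which has no symbol and no name. Omitting $\mathbf P_\sim$ gives LTL[P].

**Example.** The formula $\neg\mathbf P\mathbf P_\sim\top$ says that all names are distinct. The formula $\neg\mathbf P(\pi_{\rm use}\land\neg\mathbf P_\sim\pi_{\rm declare})$ says that every name is declared before it is used.

### 2.3 $\mathrm{PFO}^2[\iota]$

We extend the past two-variable logic of Li and Cotterell (2025) with terms that denote positions. The variables are $x$ and $y$, and their roles may be exchanged in every rule.

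- The variable $x$ is a term in $x$. If $t(x)$ and $t'(x)$ are terms, so is $t(t'(x))$.
- If $\phi(x,y)$ is a formula and $1\le j\le k$, the **lookup** $\iota^{j,k}y<x:\phi$ is a term in $x$. If exactly $k$ positions $1\le y<x$ satisfy $\phi$, it denotes the $j$-th of them. Otherwise it denotes $0$.
- The atoms are $\pi_a(t)$, equality of names $t\sim t'$, and **numerical predicates** $R(t_1,\dots,t_p)$, which are relations on positions. Each argument is a term in $x$ or a term in $y$. The first two kinds of atom are false at positions $0$ and $|w|+1$.
- Formulas are closed under Boolean connectives, under $\exists y<x$ (with $y\geq 1$), and under substituting a term into a one-variable formula.

A formula $\phi(x)$ **defines** a data language $\mathbb L$ if, for every $N$, its numerical predicates can be interpreted so that $w\in\mathbb L\iff w\models\phi(|w|+1)$ whenever $|w|\le N$.

## 3 Transformers

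In this section, we specify the model and state the two translations on which the characterizations rest.

### 3.1 The transformer architecture

The input is surrounded by BOS at position $0$ and EOS at position $|w|+1$. An embedding is followed by $L$ layers. Each has $H$ dot-product attention heads and a ReLU feedforward network, with residual connections. Layer normalization is optional: our upper bounds allow it and our constructions omit it. The **width** is the largest dimension of any hidden vector.

**Assumption 1.**

1. **Fixed precision.** Parameters and activations lie in a finite set $\mathbb F\subset\mathbb R$ containing $0$ and $1$. The map $\mathrm{rd}$ rounds to a nearest element of $\mathbb F$.
2. **Exact accumulation.** Inner products and sums over positions are evaluated exactly before any rounding.
3. **Strict future masking.** Position $n$ attends to the positions $0\le m<n$. At BOS, every head outputs zero.
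4. **Soft attention with rounded weights.** Given scores $s_{nm}\in\mathbb F$ and values $v_m$, a head outputs $\mathrm{rd}(\sum_m\alpha_{nm}v_m)$, where
$$e_{nm}=\mathrm{rd}\Big(\exp\big(s_{nm}-\max_{j<n}s_{nj}\big)\Big),\qquad \alpha_{nm}=\mathrm{rd}\Big(e_{nm}\Big/\sum_{j<n}e_{nj}\Big).$$
5. **Recognition.** A linear classifier on the last hidden state at EOS decides acceptance.

In a transformer **with positional encodings**, the embedding at $n$ and the score $s_{nm}$ may also depend arbitrarily on the positions involved. This includes absolute, relative and rotary encodings.

**Definition.** A data language is **recognizable** if there are $L$, $H$ and $\mathbb F$ with the following property. For all $V$ and $N$, some transformer with these parameters, of any width, correctly classifies every string of length at most $N$ with names in $[V]$. We always specify whether positional encodings are allowed.

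Fixed precision limits how many positions a head can read (Merrill and Sabharwal, 2023; Li and Cotterell, 2025). We use this in the following form. Let $\varepsilon$ be the least positive element of $\mathbb F$, and let $K=\lceil 2/\varepsilon^2\rceil$. For a head at position $n$, the **bucket** of $f\in\mathbb F$ is the set of $m<n$ with $s_{nm}=f$. It is **small** if it has at most $K$ elements, and **large** otherwise.

**Proposition 1.** *The output of a head is determined by which buckets are large and by the multiset of hidden states in each small bucket.*

*Proof.* These data determine the maximum score, and so the value of $e_{nm}$ on each bucket. If this value is nonzero on a large bucket, the denominator exceeds $K\varepsilon\ge2/\varepsilon$, and every weight rounds to zero. Otherwise all nonzero terms of both sums come from small buckets. ∎

### 3.2 From transformers to ordered machines

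The **record** $\rho_n^\ell$ describes what position $n$ has read in the first $\ell$ layers.

- $\rho^0_n$ is the token at $n$, together with $n$ if there are positional encodings.
- $\rho_n^{\ell+1}$ consists of $\rho_n^\ell$ and one entry for each head and bucket. For a small bucket, the entry is the multiset of the records $\rho_m^\ell$ of its members. For a large bucket, it is the flag "large".

We say that $n$ **retrieves** the members of its small buckets. A record is a tree that mentions at most
$$r=(1+H|\mathbb F|K)^L$$
tokens. By Proposition 1 and induction, it determines the hidden state, whatever the width. Hence each score is a function of two records, and acceptance is a function of one.

A **machine** is any choice of such score and acceptance functions, run by the recursion above. Two tuples of records are **order-isomorphic** if an increasing renaming maps one to the other. A machine is **ordered** if its functions agree on order-isomorphic arguments. An ordered machine can be run on a data string once a linear order on its names is given. It is **correct** on the string if it classifies the string correctly under every such order.

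**Theorem 2.** *Let $\mathbb L$ be recognizable with parameters $L,H,\mathbb F$.*

1. *With positional encodings, for each $N$ some ordered machine with these parameters is correct on all strings of length at most $N$.*
2. *With NoPE, a single ordered machine, whose records contain no positions, is correct on all strings.*

*Proof.* See Appendix A. ∎

### 3.3 From logic to transformers

**Theorem 3.**

1. *Every $\mathrm{LTL}[\mathbf P,\mathbf P_\sim]$ language is recognizable with NoPE at width $O(\log V)$, by transformers that do not depend on $N$.*
2. *Every $\mathrm{PFO}^2[\iota]$ language is recognizable with positional encodings at width polynomial in $V$ and $N$.*

*Proof.* See Appendix B. ∎

## 4 Characterization without Positional Encodings

The following automata keep one global state and one local state for each name.

**Definition.** A **partially ordered data automaton** has finite partially ordered sets $Q$ and $S$, an initial state in each, final states $F\subseteq Q$, and a transition function $\delta:Q\times S\times\Sigma\to Q\times S$. We require that $\delta(q,s,a)=(q',s')$ imply $q\preceq q'$ and $s\preceq s'$. Every name $d$ starts with its local state $s_d$ equal to the initial one. On reading $(a,d)$, the automaton replaces $(q,s_d)$ by $\delta(q,s_d,a)$. It accepts if its last global state is in $F$.

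**Theorem 4.** *Under Assumption 1, the following are equivalent for a data language $\mathbb L$:*

1. *$\mathbb L$ is recognizable with NoPE.*
2. *$\mathbb L$ is accepted by a partially ordered data automaton.*
3. *$\mathbb L$ is definable in $\mathrm{LTL}[\mathbf P,\mathbf P_\sim]$.*
4. *$\mathbb L$ is recognizable with NoPE at width $O(\log V)$, by transformers that do not depend on $N$.*

*Proof.* See Appendix C. ∎

The main step is (1)⇒(2). The machine of Theorem 2 compares names by an order that the automaton cannot store. However, the machine is correct under every order, so we may choose the order while reading the input. We move a few names to its two ends, so that any comparison between the other names affects only buckets that are already large. We then show that a bounded number of such moves suffices for the whole input.

If $\mathbb L$ ignores names, we may take all names to be distinct, which makes $\mathbf P_\sim$ always false. Theorem 4 thus recovers the LTL[P] characterization under Assumption 1, and extends it to widths that grow with the context length.

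**Example.** Let $\Sigma=\{\circ,?,!\}$. Let $k$ and $v$ be the names at the first $?$ and the first $!$. A string belongs to RECALL if both exist and the position after the first occurrence of $k$ has name $v$. For each fixed vocabulary, this is an LTL[P] language of operator depth three.

Yet RECALL is not recognizable with NoPE. Run a partially ordered data automaton on a long string $(\circ,1)(\circ,2)\cdots$. Some three consecutive tokens, with names $i,i+1,i+2$, leave the global state unchanged. These names all receive the same local state. Exchanging the last two of these tokens therefore gives the same configuration. But the continuation $(?,i)(!,i+1)$ must be accepted in only one of the two cases.

## 5 Characterization with Positional Encodings

**Theorem 5.** *Under Assumption 1, a data language is recognizable with positional encodings if and only if it is definable in $\mathrm{PFO}^2[\iota]$. In that case, width polynomial in $V$ and $N$ suffices.*

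*Proof.* See Appendix D. ∎

RECALL is now recognizable, because lookups find the first $?$, the first $!$, the first occurrence of $k$, and the position after it. More generally, any use of token embeddings that works for all vocabulary sizes can be replaced by equality tests between names.

## 6 Queries over Facts in the Context

Fix finitely many relation symbols of positive arity. We write the **fact** $R(d_1,\dots,d_k)$ as the tokens $(R_1,d_1)\cdots(R_k,d_k)$. The facts of a string are those that occur in it as contiguous substrings.

A **conjunctive query** is a conjunction of relational atoms, without constants, in which every variable is existentially quantified. Let $\mathrm{at}(x)$ be the set of atoms containing $x$. The query is **hierarchical** if any two sets $\mathrm{at}(x)$ and $\mathrm{at}(y)$ are disjoint or nested (Dalvi and Suciu, 2007). For a finite union (disjunction) $\Phi$ of conjunctive queries, let $\mathbb L_\Phi$ be the set of strings whose facts satisfy $\Phi$.

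**Theorem 6.** *Under Assumption 1, the following dichotomy holds.*

1. *If $\Phi$ is equivalent to a union of hierarchical conjunctive queries, then $\mathbb L_\Phi$ is recognizable with positional encodings at width $O(\log V+\log N)$.*
2. *Otherwise it is not recognizable. For fixed $H$ and $\mathbb F$, a transformer that is correct on all strings of length at most $N$ with names in $[N]$ needs $\Omega(\log\log N)$ layers, whatever its width and positional encoding.*

*It is decidable which case holds.*

*Proof.* See Appendix E. ∎

**Example.** "Some author wrote a paper and cited that same paper" is hierarchical. "Some author cited some retracted paper" has the form $\exists x\exists y\,(R(x)\land S(x,y)\land T(y))$ and falls in case 2.

The obstruction is the order of presentation. If the $S$-facts come last, each can check its two endpoints. The same check succeeds if an arbitrarily ordered list of facts is presented twice. The hard inputs put the $S$-facts first, before the model knows which of them matter.

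## Appendix A. From Transformers to Ordered Machines

*Proof of Theorem 2.* Fix $N$, and take the transformer for $N$ and a large $V$. Extend its score and acceptance functions arbitrarily to records that never arise.

For each $k\le 2r$, we color the subsets $\{e_1<\dots<e_k\}$ of $[V]$. Consider all records, and all pairs of records, that mention exactly the names $1,\dots,k$. The color is the table of their acceptance values and scores after the renaming $i\mapsto e_i$. The number of colors does not depend on $V$.

By Ramsey's theorem, if $V$ is large enough, there is a set $Z\subseteq[V]$ of size $\max(N,2r)$ whose $k$-subsets have a single color for each $k\le2r$. These colors specify an ordered machine.

Take a string of length at most $N$ and any order on its names. Rename it increasingly into $Z$, which does not change its membership in $\mathbb L$. By induction on the layer, this renaming maps the records of the machine to those of the transformer. Hence the machine is correct, which proves part 1.

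With NoPE, records contain no positions. There are then only finitely many ordered machines with parameters $L,H,\mathbb F$. One of them is obtained for infinitely many $N$, and so is correct on all strings. ∎

## Appendix B. From Logic to Transformers

We use the format $\mathbb F=\{i2^{-p}:|i|\le 4^p\}$ for a constant $p\ge3$, and set $\lambda=2^{p-1}$. Then $\mathrm{rd}(e^{-\lambda})=0$, and every number below $-2\lambda$ rounds to $-2\lambda$. Results are written into fresh coordinates. The embedding supplies flags for BOS and EOS, and constant coordinates that implement integer biases.

**Boolean functions.** For bit vectors $u$ and $z$, the unit $\mathrm{ReLU}(1-\mathrm{Hamming}(u,z))$ tests whether $u=z$. For fixed $z$ its argument is affine in $u$. A feedforward network can therefore compute any Boolean function, using one unit for each possible input.

**Match heads.** Suppose a head gives score $0$ to some positions, called witnesses, score $-\lambda$ to BOS, and score $-2\lambda$ to all others. Then BOS has weight $1$ if there is no witness, and weight $0$ otherwise. With value $1$ at BOS and $0$ elsewhere, the head tests exactly whether a witness exists. A unique witness has weight $1$, so the head can also copy its bits.

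Suppose the witnesses are the positions $m$ at which a stored bit $\psi$ is set and a stored code $z_m$ equals a code $u_n$. The required score is the rounding of
$$-2\lambda\big(\mathrm{Hamming}(u_n,z_m)+1-\psi(m)\big).$$
This is an inner product of dimension linear in the code length. The key of BOS is zero in these coordinates, and one more coordinate gives it the score $-\lambda$.

*Proof of Theorem 3.* For part 1, embed each name by its binary code and give EOS an unused code. Connectives are computed by feedforward networks. The operator $\mathbf P_\sim$ is a match head on name codes, and $\mathbf P$ is a match head on empty codes.

For part 2, fix $V$, $N$ and the numerical predicates, and proceed by induction on the formula. Position $n$ stores a bit vector containing $n$, the truth values of the one-variable subformulas treated so far, and the position and token denoted by each term treated so far. Only polynomially many such vectors are possible, so a feedforward network can compute their one-hot codes.

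Once its terms and one-variable subformulas have been treated, a formula $\phi(x,y)$ is a function of the vectors at $x$ and $y$. Taking one-hot codes as keys and rows of the score table as queries gives a match head for $\phi$. This handles $\exists y<x$. To substitute a term $t$, copy the vector stored at $t(n)$ by a match head, or locally if $t(n)=n$.

For $\iota^{j,k}$, choose $2^p\ge k+1$. Give score $0$ to the witnesses and to BOS, give $-2\lambda$ to the rest, and use one-hot positions as values. With $c$ witnesses, the output is $\mathrm{rd}(1/(c+1))$ times the indicator vector of these $c+1$ positions. The factor is nonzero if $c=k$. The map
$$z\mapsto\mathrm{ReLU}(2^pz)-\mathrm{ReLU}(2^pz-1)$$
turns each nonzero entry into $1$. The result is either zero or the exact indicator of at most $2^{p+1}$ positions. It has polynomially many possible values and determines the lookup. A further match head copies the token found there. ∎

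## Appendix C. Characterization without Positional Encodings

### C.1 Choosing the order while reading

Fix the ordered machine of Theorem 2(2) and an input string. For uniformity, give EOS a fresh name that no record mentions.

All names start out **free**. Our procedure may **pin** a free name to the low side or to the high side, permanently. At a given moment, an order is **admissible** if it lists, from least to greatest:

1. the low names, in order of pinning;
2. the free names, in any order;
3. the high names, in reverse order of pinning.

Pinning only shrinks the set of admissible orders.

The **shape** of $\rho_n^\ell$ is obtained by replacing $d_n$ with a placeholder. We write $\sigma[e]$ for the shape $\sigma$ with the name $e$ filled in. A name **holds** the shapes of the records at its positions.

The procedure treats positions from left to right, and the layers of each position in increasing order. To compute $\rho_n^{\ell+1}$, it applies one of two rules.

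**Rule A ($d_n$ is free).** Let $\tau$ be the shape of $\rho_n^\ell$. Each pair of shapes has a list of **guards**, empty at the start of the input. Repeat the following as long as possible. Choose an earlier position $m$ with a free name $d_m\neq d_n$, such that $(\tau,\sigma)$ has fewer than $2K+2$ guards, where $\sigma$ is the shape of $\rho_m^\ell$. Make $d_m$ a guard of $(\tau,\sigma)$ and pin it. The first $K+1$ guards of a pair are pinned low, and the others high. When no such $m$ remains, compute the record.

**Rule B ($d_n$ is pinned).** Compute the record. Pin every free name in it to the side opposite to $d_n$.

Neither rule pins $d_n$ itself. We call position $n$ free, low or high according to the status of $d_n$ while $n$ is being treated.

**Lemma C.1.** *After each application of a rule, every record computed so far is the same under all admissible orders. Every name in it, except possibly that of its own position, is pinned.*

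*Proof.* We use induction. If a pair of records mentions at most one free name, its scores are the same under all admissible orders. Under Rule B this covers all the scores needed, and the rule pins the free names retrieved.

Under Rule A, the only remaining case is a position $m$ whose name $d_m\ne d_n$ is still free when the loop ends. Write $\rho_m^\ell=\sigma[d_m]$. Then $(\tau,\sigma)$ has $K+1$ guards on each side.

Each guard $e$ has a position before $n$ with record $\sigma[e]$. It was still free at a moment when all names in $\tau$ and $\sigma$ were pinned. So $e$ lies above their low names and below their high names, as $d_m$ and $d_n$ do. Moreover, the low guards are below $d_n$ and the high guards are above it.

If $d_m<d_n$, the pair $(\tau[d_n],\sigma[d_m])$ is therefore order-isomorphic to $(\tau[d_n],\sigma[e])$ for every low guard $e$. If $d_m>d_n$, the same holds for every high guard. In either case, and for every head, $m$ joins a bucket that the guards already make large. Thus $m$ is not retrieved and does not affect the record. ∎

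### C.2 Bounding the number of pins

**Lemma C.2.** *At most $B$ names are ever pinned, where $B$ depends only on $\Sigma,L,H,\mathbb F$. This holds for all choices in Rule A.*

*Proof.* Fix a complete run and an order that is admissible at its end. Let $G_\ell$ be the set of names $e$ that occur in some $\rho_n^\ell$ with $e\ne d_n$, where position $n$ is free or is on the side opposite to $e$. Outside $G_\ell$, a record $\rho_n^\ell$ mentions only $d_n$ if $n$ is free, and only names on the side of $n$ otherwise.

We bound $|G_\ell|$ by induction, starting from $G_0=\emptyset$. Suppose $n$ retrieves $m\geq 1$ while computing $\rho_n^{\ell+1}$, and $d_m\ne d_n$. By Lemma C.1, $d_m$ is pinned once the rule has been applied. Call this retrieval **crossing** if $n$ is free or is on the side opposite to $d_m$.

Any other retrieval is of BOS, of a position named $d_n$, or of a position whose name is on the side of $n$. It brings in only $d_n$, names in $G_\ell$, and names on the side of $n$. So every name in $G_{\ell+1}\setminus G_\ell$ occurs in $\rho_m^\ell$ for some position $m$ retrieved by a crossing.

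Classify these positions $m$ by the side of $d_m$ and by the **type** of $\rho_m^\ell$. Two records have the same type if one maps to the other under an increasing renaming that is also defined on $G_\ell$ and fixes it pointwise. The number of classes is bounded in terms of $|G_\ell|$.

We claim that each class contains at most $K$ positions. By symmetry, consider a class on the low side. Take the last crossing retrieval of one of its members, made by position $n$.

Every member $m'$ of the class precedes $n$. The names of $\rho_{m'}^\ell$ outside $G_\ell$ have all been pinned low by the time $n$ has been treated. At that time, the names of $\rho_n^\ell$ outside $G_\ell$ are free or high, so they are larger. Consequently, the pairs $(\rho_n^\ell,\rho_{m'}^\ell)$ are order-isomorphic for all members $m'$. The whole class thus lies in one bucket of the retrieving head. That bucket is small, which proves the claim.

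Each record mentions at most $r$ names, so $|G_{\ell+1}|$ is bounded. This completes the induction.

Every name pinned by Rule B is the name of a position retrieved by a crossing, and there are boundedly many of those. The shapes used by Rule A at layer $\ell$ belong to free positions, so they mention only names in $G_\ell$. There are boundedly many pairs of such shapes, and each pair causes at most $2K+2$ pins. ∎

### C.3 From ordered machines to automata

**Lemma C.3.** *A data language recognizable with NoPE is accepted by a partially ordered data automaton.*

*Proof.* We implement the procedure. Let $C=B+K+2$. The automaton **tracks** certain names by giving them indices, and it pins only tracked names. It stores the following information, with tracked names represented by their indices.

- The local state of an untracked name lists the shapes it holds, with multiplicities capped at $K+1$. When the name becomes tracked, its index is added and its local state stops changing.
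- The global state lists the shapes held by each tracked name, with the same cap. It also lists the pins, in order, and the guards.

After treating a position with an untracked name, the automaton checks whether that name holds a shape held by fewer than $C$ tracked names. If so, it tracks the name and copies its local list into the global state.

It follows that every shape held by an untracked name is held by at least $C$ tracked names. By Lemma C.2, at least $K+1$ of these are free and differ from the current name $d_n$. We use this to show that untracked names other than $d_n$ can be ignored.

Under Rule A, whenever an untracked name is eligible as a guard, so is a tracked one. We always choose a tracked one, by a fixed rule on indices and shapes. After the loop, free names other than $d_n$ do not affect the record, as shown in Lemma C.1.

Under Rule B, the record $\sigma[e]$ of an untracked name $e$ receives the same scores as the records $\sigma[e']$ of $K+1$ free tracked names $e'$. Its buckets are large without it. In particular, this rule also pins only tracked names, which we do in order of index.

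Each step is therefore determined by the global state, the current local state and the current symbol. Shapes mention only pinned names, so a run produces boundedly many shapes and tracks boundedly many names. Both state sets are thus finite. Both kinds of state only gain information, so they are partially ordered by extension. On pairs of states that never occur together, let $\delta$ change nothing.

Finally, the global state determines the record at EOS, and hence acceptance. By Lemma C.1, this is the answer of the ordered machine under any admissible order, which is correct. ∎

### C.4 Equivalence

**Lemma C.4.** *The language of a partially ordered data automaton is definable in $\mathrm{LTL}[\mathbf P,\mathbf P_\sim]$.*

*Proof.* The global state changes a bounded number of times, and we may assume that it records this number. Let run $k$ be the run that performs only the first $k$ global changes. It suppresses later ones but continues to update local states. We show by induction on $k$ that the global state and the current name's local state just before each position of run $k$ are definable. For $k=0$, the global state is constant.

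Suppose the global state is definable. Along the positions of one name, the local state follows a partially ordered DFA whose letters $c=(q,a)$ are definable. We adapt the translation of such DFAs in Li and Cotterell (2025). Let $E_s=\top$ for the initial local state, and otherwise let
$$E_s=\mathbf P_\sim\bigvee_{s'\ne s,\ c\text{ moves }s'\text{ to }s}(I_{s'}\land c).$$
For every $s$, let
$$I_s=E_s\land\neg\mathbf P_\sim\Big(E_s\land\bigvee_{c\text{ leaves }s}c\Big).$$
By induction along the partial order, $E_s$ says that $s$ has been entered, and $I_s$ says that $s$ is the current local state.

We can now define a formula $\psi_q$ saying that run $k$ suppresses a change to $q$ at this position. Let $\psi=\bigvee_q\psi_q$. Where $\neg\mathbf P\psi$ holds, runs $k$ and $k+1$ have the same global state. Elsewhere, run $k+1$ is in the state $q$ for which $\mathbf P(\psi_q\land\neg\mathbf P\psi)$ holds. These formulas are also valid at $|w|+1$. For large enough $k$, run $k$ is the true run on every input. ∎

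*Proof of Theorem 4.* Lemma C.3 gives (1)⇒(2), Lemma C.4 gives (2)⇒(3), and Theorem 3 gives (3)⇒(4). The implication (4)⇒(1) is immediate. ∎

## Appendix D. Characterization with Positional Encodings

*Proof of Theorem 5.* Theorem 3 gives one direction and the width bound. For the other, fix $N$ and take the ordered machine of Theorem 2(1). Run it after replacing each name by the position of its first occurrence, which preserves membership. At position $x$, the new name is the value of
$$o(x)=\iota^{1,1}y<x:\big(y\sim x\land\neg\exists x<y:x\sim y\big)$$
if that value is nonzero, and is $x$ otherwise.

For each $\ell$, we construct a finite list of terms and one-variable formulas whose values at $x$ determine $\rho_x^\ell$. The list will not depend on $N$. For $\ell=0$, take $x$, $o(x)$ and the atoms $\pi_a(x)$.

Given the list for $\ell$, fix a head and $f\in\mathbb F$. Whether $y\geq1$ lies in the bucket of $f$ is a function of the listed values at $x$ and $y$. We express it by a formula $\phi(x,y)$ that has one case for each truth assignment to the listed formulas. Each case applies a fresh numerical predicate to the listed terms. Only the interpretation of these predicates depends on $N$.

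For each head and each $f$, add the following to the list:

- the formula $\exists y<x:\phi$;
- the lookups $\iota^{j,k}y<x:\phi$ for $1\le j\le k\le K$;
- the result of substituting each such lookup into each item of the old list.

These values determine whether $\phi$ has more than $K$ witnesses and, if it does not, their records. The record of BOS is fixed, and its bucket is determined by $\rho_x^\ell$. Hence the new list determines $\rho_x^{\ell+1}$. Acceptance is a function of the last list at EOS, and is expressed by cases in the same way. ∎

## Appendix E. Queries over Facts in the Context

### E.1 Hierarchical queries

It suffices to treat one hierarchical conjunctive query. Place $x$ above $y$ if $\mathrm{at}(x)\supseteq\mathrm{at}(y)$, breaking ties by a fixed order. This arranges the variables in a forest, and the variables of each atom form a path starting at a root.

Let $X$ be the tuple of variables on the path to $x$. Define
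$$\Phi_x(X)=\bigwedge_{\beta\text{ with lowest variable }x}\beta\ \land\bigwedge_{z\text{ a child of }x}\exists z\,\Phi_z(X,z).$$
The query is the conjunction of $\exists x\,\Phi_x$ over the roots $x$.

The embedding at $n$ contains binary codes of the token, of $n$, and of a constant number of preceding positions. Using match heads, each position copies the preceding tokens and finds the fact that ends there, if any.

For each atom $\beta$ containing $x$, we compute a bit $T_{\beta,x}(n)$. It says that a fact matching $\beta$ ends at $n$, and that the facts up to $n$ satisfy $\Phi_x$ under the assignment this fact gives to $X$.

Fix an assignment to $X$ and a child $z$ of $x$. The facts up to $n$ satisfy $\exists z\,\Phi_z$ if and only if $T_{\beta,z}(m)$ holds for some atom $\beta$ containing $z$ and some $m\le n$ whose fact agrees with the assignment. For the forward direction, take the latest fact used by a satisfying assignment. The converse holds because adding facts preserves the query.

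The bits can thus be computed from the leaves upward. Each conjunct of $\Phi_x$ requires a constant number of match heads on tuples of name codes. Feedforward networks handle the case $m=n$ by comparing codes bit by bit. Finally, EOS checks that for each root $x$ some bit $T_{\beta,x}$ has been set. The width is $O(\log V+\log N)$. This proves Theorem 6(1).

### E.2 Reduction to a graph problem

A homomorphism maps the variables of a query so that atoms go to atoms, or to facts. Repeatedly delete any disjunct of $\Phi$ into which another disjunct maps, and replace any disjunct by its image under an endomorphism that misses an atom. These effective steps preserve equivalence. At the end, no disjunct maps into another, and every endomorphism of a disjunct is an automorphism.

If all remaining disjuncts are hierarchical, we are in case 1. We prove the lower bound whenever some remaining disjunct $\Phi_1$ is not. This also shows that the two cases can be distinguished effectively.

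Choose variables $x,y$ such that $\Phi_1$ has an atom containing both, an atom containing $x$ but not $y$, and an atom containing $y$ but not $x$. We use the encoding of Berkholz et al. (2017). Let $U$ and $W$ be disjoint sets of $M$ names each, and regard the other variables of $\Phi_1$ as further names. Given a graph $G\subseteq U\times W$ and tuples $\vec u\in U^b$ and $\vec w\in W^b$, form the following string.

- The **prefix** lists the atoms containing neither $x$ nor $y$. For each $(u,w)\in G$, it also lists the atoms containing both, with $x=u$ and $y=w$.
- The **suffix** consists of $2b$ blocks, followed by EOS. The block of $u_i$ lists the atoms containing $x$ but not $y$, with $x=u_i$. The block of $w_j$ is symmetric.

**Lemma E.1.** *This string satisfies $\Phi$ if and only if $(u_i,w_j)\in G$ for some $i,j$.*

*Proof.* Such an edge gives a satisfying assignment of $\Phi_1$.

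Conversely, let $h$ map a disjunct into the facts. Let $g$ send $U$ to $x$ and $W$ to $y$, and fix the other variables. Then $g$ sends each fact to the atom that generated it, so $gh$ maps the disjunct into $\Phi_1$. The disjunct must therefore be $\Phi_1$, and $gh$ is an automorphism.

Composing $h$ with the inverse of this automorphism, we may assume that $gh$ is the identity. Then $h$ sends every atom to a fact generated by that atom. The three chosen atoms show that $(h(x),h(y))\in G$, that $h(x)$ is some $u_i$, and that $h(y)$ is some $w_j$. ∎

### E.3 The lower bound

Fix $H$ and $\mathbb F$. Suppose that $N$ is large and that a correct transformer has $r\le(\log N)^{1/6}$. We derive a contradiction, which gives $L=\Omega(\log\log N)$. The idea is to extract from most graphs a large set of non-edges with a short description.

Let $c$ bound the length of a block, and set $b=(2c+1)r^2+1$. The suffix has at most $(2c+1)b$ positions. Choose $M=\Theta(\sqrt N)$ so that all the strings above have length at most $N$ and use names in $[N]$.

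**Patterns.** The **pattern** of an input lists, for every layer and head, all scores between suffix positions and which buckets of each suffix position are large. Here positions are numbered from the start of the suffix. Since $L\le r$ and $b=O(r^2)$, there are $2^{O(r^5)}=M^{o(1)}$ patterns.

A pattern determines a set $A_t^\ell$ of suffix positions for each suffix position $t$. Let $A_t^0=\{t\}$. Let $A_t^{\ell+1}$ be the union of $A_t^\ell$ and the sets $A_{t'}^\ell$ over the suffix positions $t'$ that $t$ retrieves in that layer. Then $|A_t^\ell|\le r$. Moreover:

> (∗) For a fixed graph and a fixed pattern, $\rho_t^\ell$ is determined by the tokens at $A_t^\ell$.

This follows by induction on $\ell$. By masking, the graph fixes all prefix records. The record $\rho_t^\ell$ then fixes the scores from $t$ to the prefix, and the pattern fixes the scores within the suffix.

The sets $A_t^L$ together cover at most $(2c+1)br^2<b^2$ pairs of blocks. For every pattern we can therefore fix $(i,j)$ such that no $A_t^\ell$ meets both the block of $u_i$ and the block of $w_j$.

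**A large set of non-edges.** Let $G$ have at most $M^2/2$ edges, as at least half of all graphs do. For uniformly random tuples, Jensen's inequality applied twice gives
$$\Pr[\text{no }(u_i,w_j)\text{ is an edge}]\ \ge\ \Big(\mathbb E_w\big[\Pr_u[(u,w)\notin G]^b\big]\Big)^b\ \ge\ 2^{-b^2}=M^{-o(1)}.$$
All these inputs are rejected. So for some pattern $\Pi$, an $M^{-o(1)}$ fraction of all tuples have pattern $\Pi$ and are rejected.

Take the pair $(i,j)$ belonging to $\Pi$. By averaging, we can fix all entries other than $u_i$ and $w_j$ so that
$$E=\{(u,w):\text{the input with }u_i=u,\ w_j=w\text{ has pattern }\Pi\text{ and is rejected}\}$$
has size at least $M^{2-o(1)}$. By correctness and Lemma E.1, $E\cap G=\emptyset$.

**A short description of $E$.** Let $U'$ and $W'$ be the projections of $E$. For $u\in U'$, let $\mu(u)$ list those records $\rho_t^\ell$ for which $A_t^\ell$ misses the block of $w_j$, as computed on any $(u,w')\in E$. By (∗), the choice of $w'$ does not matter. Define $\nu(w)$ symmetrically for $w\in W'$.

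Every pair $(t,\ell)$ is covered by at least one of the two lists. If it is covered by both, its record is constant on $E$. Hence, for any $(u,w)\in U'\times W'$, the lists $\mu(u)$ and $\nu(w)$ propose exactly one record for each $(t,\ell)$.

We claim that $(u,w)\in E$ if and only if the proposed records give the scores listed in $\Pi$ and the proposed final record of EOS is rejecting. Necessity is clear.

For sufficiency, we show by induction on $\ell$ that the proposed records are the true records on input $(u,w)$. This holds for $\ell=0$. For the step, suppose by symmetry that $A_t^{\ell+1}$ misses the block of $w_j$. Compare the input $(u,w)$ with some $(u,w')\in E$.

By induction, the two inputs have the same record $\rho_t^\ell$, and hence the same scores from $t$ to the prefix. On both, the scores within the suffix in this layer are those of $\Pi$. So the buckets of $t$ consist of the same positions on both inputs. Each suffix position $t'$ in a small bucket has $A_{t'}^\ell\subseteq A_t^{\ell+1}$, so on both inputs its record is the one listed in $\mu(u)$. Thus $\rho_t^{\ell+1}$ agrees as well.

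This completes the induction. It also shows that $(u,w)$ has pattern $\Pi$ and is rejected, proving the claim.

**Counting.** The test in the claim does not refer to $G$. For our fixed transformer, $E$ is therefore determined by $\Pi,U',W',\mu$ and $\nu$. A record has a description of $O(r\log N)$ bits, so these data take $M^{1+o(1)}$ bits.

A set of at least $M^{2-o(1)}$ pairs is disjoint from at most $2^{M^2-M^{2-o(1)}}$ graphs. All estimates are uniform in $G$, so
$$2^{M^2-1}\ \le\ 2^{M^{1+o(1)}}\cdot2^{M^2-M^{2-o(1)}}.$$
This is false for large $M$, which proves Theorem 6(2). ∎

## Appendix F. Related Work

**Transformer expressivity.** The closest result is that of Li and Cotterell (2025), which concerns a fixed alphabet and a fixed width. Sarrof et al. (2026) introduce C\*-RASP, whose programs come with generalization guarantees for growing alphabets under an idealized learner. Our upper bounds apply to arbitrary families of weights. Brösamle and Eckstein (2026) give constructions with rounded attention weights and growing depth and width. Our records adapt the normal form that Hao et al. (2022) use for hard attention.

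**Lower bounds.** Communication arguments bound the size of one-layer transformers (Sanford et al., 2023) and of multi-layer decoders (L. Chen et al., 2024). They allow higher precision and more heads than we do, but they restrict the width. Effects of premise order and repetition have been studied by X. Chen et al. (2024) and Arora et al. (2024).

**Data strings and order.** Operators that move between positions with the same name are standard (Kara et al., 2010). Our automata are a partially ordered, deterministic variant of class memory automata (Björklund and Schwentick, 2010). The use of Ramsey's theorem to reduce identifiers to their order follows Yao (1981) and Naor and Stockmeyer (1995). Placing witnesses at both ends of an order is a known device for order-invariant two-variable logic (Grange, 2023). Appendix C must also make this choice online and handle names copied between positions.

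**Hierarchical queries.** These queries appear in dichotomies for probabilistic databases (Dalvi and Suciu, 2007) and for evaluation under updates (Berkholz et al., 2017, 2018). The reduction in Appendix E.2 comes from the latter work, where hardness rests on the online matrix–vector conjecture. For transformers, Appendix E.3 replaces that conjecture with a counting argument.

## Appendix G. Limitations

The upper bounds depend on Proposition 1. It can fail if attention weights are left unrounded, or if sums are rounded after every addition. Such sums can stall, and can reveal the order of their terms (Park et al., 2026). We make no claim about those arithmetics.

The bound on the number of heads is also necessary: with heads dedicated to individual tokens, RECALL has NoPE transformers of constant depth.

Our results are asymptotic and concern exact recognition in one forward pass. The constants are large, and we do not claim that the depth bound in Theorem 6 is tight. We do not address training or chain of thought, and we report no experiments.
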